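\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Open sets of failure for continuation Newton methods\\ on generic complex polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For almost every square system of complex polynomial equations, the Newton flow reaches a root from almost every initial point. We show that two step controls, both designed to follow this flow, generically destroy this property. Let $d\ge 3$ and $N\ge 3$. For an open set of full measure of systems of degree $d$ in $N$ variables, the continuation Newton method converges, from a nonempty open set of initial points, to points that are not roots. This holds for the residual trust-region time stepping of Luo et al.\ with every sufficiently small initial time step. It also holds for step halving under the affine covariant error test with any tolerance in $[1/3,3/4]$. The same results hold for the complex KKT systems of generic equality-constrained problems with objective of degree $d+1$, constraints of degree $d$ and at least three degrees of freedom. The cause is a self-similar attractor which the discretization error creates at cusps of the system. We also give two explicit cubic systems in three variables. On the first, the trust-region time stepping fails from an open set for any initial time step. On the second, so does Newton's method with Armijo step halving.
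\end{abstract}

\section{Introduction}

We study the solution of a square system
\begin{equation}\label{NLE}
F(z)=0,\qquad F:\C^N\to\C^N \ \text{polynomial},
\end{equation}
by the continuation (or damped) Newton method
\begin{equation}\label{CNM}
z_{k+1}=z_k-\alpha_k J(z_k)^{-1}F(z_k),\qquad 0<\alpha_k\le 1,
\end{equation}
where $J$ is the Jacobian matrix of $F$. Square systems arise twice in the optimization problem
\begin{equation}\label{OPT}
\min f(x)\quad\text{subject to}\quad c(x)=0
\end{equation}
with $n$ variables and $m$ constraints. They are its KKT conditions, and for $m=n$ they are its feasibility problem. Luo, Xiao and Zhang \cite{LXZ} use iteration \eqref{CNM}, with the residual trust-region time stepping of \cite{LXL}, to find the initial feasible point of their regularization continuation method.

The usual argument for the robustness of such methods is that \eqref{CNM} is Euler's method for the Newton flow \cite{Branin,Smale}, and that a good step control makes the iterates behave like the flow. The convergence theorems do not test this argument. They assume that the inverse of the Jacobian is bounded along the way \cite{Deuflhard,LXZ,PT,Potschka}, which excludes the singular set from the start. Real counterexamples \cite{BMN,Powell} do not test it either, since over the reals the flow itself can end on the singular set from an open set of initial points.

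Complex systems give a clean test. They are real systems in $2N$ variables whose critical values have real codimension two, so the flow avoids the singular set from almost every initial point \cite{HS}. Our question is whether the adaptive discretizations inherit this global convergence. We prove that they do not, in the following three forms.

\begin{enumerate}
\item Let $d\ge3$ and $N\ge 3$. For an open set of full measure of systems of degree $d$, there is a nonempty open set of initial points from which \eqref{CNM} converges to a non-root (Theorem \ref{MAIN}). This holds for the time stepping of \cite{LXL,LXZ} with every sufficiently small initial time step. It also holds for step halving under the affine covariant error test of \cite{BKS,Deuflhard}, with any tolerance in $[1/3,3/4]$. Smaller tolerances are covered when the backtracking factor is close enough to one. The same is true of the complex KKT systems of generic problems \eqref{OPT} with $\deg f=d+1$, $\deg c=d$ and $n-m\ge3$.
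\item For any initial time step, including the default of \cite{LXZ}, the trust-region time stepping fails from an open set for all cubic systems near an explicit one on $\C^3$ (Theorem \ref{DEFAULT}).
\item Newton's method with step halving and any Armijo constant in $[0,1/2]$ fails from an open set for another explicit cubic system on $\C^3$ (Theorem \ref{ARMIJO}). We make no genericity claim for this rule.
\end{enumerate}

The closest earlier results concern general convergence of root finders. McMullen \cite{McMullen} proved that no rational iteration in one complex variable is generally convergent in degree four or more. Shub and Smale \cite{SS} constructed generally convergent iterations by allowing complex conjugation. The Weierstrass and Ehrlich--Aberth methods are not generally convergent \cite{RSS,GSS}. To disprove general convergence it suffices to find some open set of bad problems, whereas in Theorem \ref{MAIN} almost every problem is bad. Ascher and Osborne \cite{AO} found a cycle for the natural monotonicity test, which motivated the stricter test of Bock, Kostina and Schl\"oder \cite{BKS}. Aves, Griffiths and Higham \cite{AGH} asked whether error control suppresses spurious steady states of ODE solvers, and found that it typically does, with exceptions. The spurious limits found here are of another kind, as they lie on the poles of the vector field.

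Our limit points are cusps in the sense of Whitney \cite{Whitney} and Morin \cite{Morin}, and we study them by the familiar device of rescaling. The new observation is that the rescaled iteration is a planar map with one complex modulus. For some values of the modulus this map has an attracting fixed point, and these values occur on almost every system.

Section 2 describes the flow, the step controls and the cusps. Section 3 constructs the attractor and proves the generic result. Section 4 treats the two explicit systems, and Section 5 lists what remains open.

\section{The continuation Newton method}

We use the Euclidean norm and $\langle u,v\rangle=v^*u$. Derivatives are complex derivatives, and arithmetic is exact. Throughout, $d\ge3$ and $\cP_d$ is the space of polynomial maps $\C^N\to\C^N$ of degree at most $d$, with any fixed norm. The family $\cF\subset\cP_d$ is one of the following.
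\begin{itemize}
\item[(F1)] The whole space $\cP_d$, where $N\ge3$.
\item[(F2)] The KKT maps $F(x,y)=(\nabla f(x)+c'(x)^Ty,\ c(x))$ of all complex polynomials $f:\C^n\to\C$ and $c:\C^n\to\C^m$ with $\deg f\le d+1$ and $\deg c\le d$. Here $m\ge0$, $n-m\ge3$ and $N=n+m$.
\end{itemize}
In both cases $\cF$ is a linear space that contains the constant maps.

\subsection{The Newton flow}

The Newton flow is
\begin{equation}\label{FLOW}
\frac{dz}{d\tau}=-J(z)^{-1}F(z),
\end{equation}
and its solutions satisfy $F(z(\tau))=e^{-\tau}F(z(0))$. The next statement is classical (see \cite{HS}). We include the argument for our families.

\begin{proposition}\label{PFLOW}
For every $F$ in a nonempty Zariski open subset of $\cF$, the flow \eqref{FLOW} converges to a nonsingular root from almost every initial point.
\end{proposition}

\begin{proof}
A dominant polynomial map between complex affine spaces of equal dimension is a finite unramified covering over the complement of a hypersurface \cite{Mumford}. We apply this to $(P,z)\mapsto(P,P(z))$, where $P\in\cF$ and $P(0)=0$. This map is dominant since $\cF$ contains an invertible linear map. Let $\Delta(P,w)=0$ be the hypersurface, and let $F=P-b$ with $\Delta(P,b)\ne0$.

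Then $F$ is an unramified covering off the set $Z=\{w:\Delta(P,w+b)=0\}$, and $0\notin Z$. The set $\{sw:w\in Z,\ s\ge1\}$ has real dimension at most $2N-1$. Its preimage is null, because $F$ is a local diffeomorphism outside a null set. For $z_0$ outside this preimage, the segment from $F(z_0)$ to $0$ avoids $Z$. Its lift from $z_0$ is the trajectory of \eqref{FLOW}, and it ends at a nonsingular root.
\end{proof}

\subsection{The adaptive step controls}

For the trial step $s=-\alpha J(z)^{-1}F(z)$, we define the residual ratio and the relative error by
\begin{equation}\label{TESTS}
r(z,\alpha)=\frac{\|F(z)\|-\|F(z+s)\|}{\alpha\|F(z)\|},\qquad
E(z,\alpha)=\frac{\big\|J(z)^{-1}\big(F(z+s)-(1-\alpha)F(z)\big)\big\|}{\|s\|}.
\end{equation}
We consider three controls.

\begin{itemize}
\item[(R)] \emph{Residual trust-region time stepping} \cite[Algorithm 1]{LXZ}. Given the time step $\Delta\tau$, try $\alpha=\Delta\tau/(1+\Delta\tau)$ and accept the step if $r\ge10^{-6}$. Then double $\Delta\tau$ if $|1-r|\le\frac14$, keep it if $\frac14<|1-r|<\frac34$, and halve it otherwise.
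\item[(E)] \emph{Error control} with factor $\theta\in(0,1)$ and tolerance $\eta>0$. Take the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ with $E(z,\alpha)\le\eta$.
\item[(A)] \emph{Armijo step halving} with constant $\eta_a$. Take the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $r(z,\alpha)\ge\eta_a$.
\end{itemize}

The inequality in (E) is that of the restrictive monotonicity test \cite{BKS}, and $\eta=1/2$ corresponds to the optimal damping factor of the affine covariant theory \cite{Deuflhard}. We enforce it by backtracking.

Algorithm 1 of \cite{LXZ} also reuses the Jacobian after a step with $|1-r|\le\frac14$. No such step occurs in the runs constructed below. Hence our results on (R) apply to that algorithm with exact Jacobians and no iteration limit, when \eqref{NLE} is read as $2N$ real equations.

\subsection{Cusps and their modulus}

Let $J^a$ be the adjugate of $J$. We define
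\begin{equation}\label{INV}
\delta=\det J,\quad K=J^aF,\quad W=DK[K],\quad
\varphi=D\delta[K],\quad \nu=D\varphi[K],\quad \omega=D^2\delta[K,K].
\end{equation}
These are polynomials in $z$ and in the coefficients of $F$. The chain rule gives
\begin{equation}\label{NUOM}
\nu-\omega=D\delta[W].
\end{equation}
A step of \eqref{CNM} now reads
\begin{equation}\label{STEP}
z^+=z+tK(z),\qquad t=-\alpha/\delta(z).
\end{equation}

\begin{definition}
A point $z_*$ is a \emph{cusp} of $F$ if $\delta=\varphi=0$ and $\nu\ne0$ at $z_*$. Its \emph{modulus} is $\gamma=\omega(z_*)/\nu(z_*)$.
\end{definition}

At a cusp we have $K\ne0$. Hence $F\ne0$, the matrix $J$ has rank $N-1$, and $J^a=u\ell$. Here the column $u$ spans the kernel of $J$ and the row $\ell$ satisfies $\ell J=0$.

\begin{lemma}\label{LCUSP}
\begin{itemize}
\item[(i)] At every point,
\begin{equation}\label{ID2}
J^aF''[K,K]=(\varphi+\delta^2)K-\delta W .
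\end{equation}
At every point where $\delta=\varphi=0$,
\begin{equation}\label{ID3}
J^aF'''[K,K,K]=(3\omega-2\nu)K .
\end{equation}
\item[(ii)] At a cusp with $\gamma\ne1$, the forms $D\varphi$ and $D\delta$ are linearly independent, and $F''[K,K]\ne0$.
\item[(iii)] Let $z_*$ be a cusp of $F$, let $b\in\C^N$, and put $a=\ell(F(z_*)-b)$. If $a\ne0$, then $z_*$ is a cusp of $F-b$ with the same modulus. For $F-b$ we have $K(z_*)=au$ and $\nu(z_*)=a^2\nu_0$, where $\nu_0\neq0$ does not depend on $b$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We differentiate $JK=\delta F$ in a direction $v$ and obtain
\begin{equation}\label{ID0}
F''[v,K]+J\,DK[v]=D\delta[v]\,F+\delta Jv .
\end{equation}
For $v=K$ this is
\begin{equation}\label{ID1}
F''[K,K]+JW=(\varphi+\delta^2)F,
\end{equation}
and multiplication by $J^a$ gives \eqref{ID2}. Differentiating \eqref{ID1} along $K$ at a point where $\delta=\varphi=0$ gives
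\[
F'''[K,K,K]+3F''[K,W]+J\,DW[K]=\nu F .
\]
At such a point $J^aJ=0$. Moreover, \eqref{ID0} with $v=W$ and \eqref{NUOM} give $J^aF''[K,W]=(\nu-\omega)K$. Multiplication by $J^a$ therefore gives \eqref{ID3}.

(ii) We have $D\varphi[K]=\nu\ne0$, $D\delta[K]=0$ and $D\delta[W]=\nu-\omega\ne0$. Thus the two forms are independent, and $W$ is not a multiple of $K$. Since $K$ spans the kernel of $J$, equation \eqref{ID1} gives $F''[K,K]=-JW\ne0$.

(iii) The derivatives of $F-b$ do not depend on $b$. At $z_*$ we have $K=au$, $\varphi=a\,D\delta[u]=0$ and $\omega=a^2D^2\delta[u,u]$. By \eqref{ID3}, we also have $3\omega-2\nu=a^2\,\ell F'''[u,u,u]$. The claims follow.
\end{proof}

\section{Algorithm Analysis}

We first prescribe step sizes that shrink by a factor close to $\theta$, and show that suitable cusps attract the iterates. Then we verify that the controls select exactly these step sizes. Finally we show that almost every system has a suitable cusp.

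Put $\lambda=\theta^{1/3}$. For a point $z$ and a step size $\alpha$ we introduce the scaled variables
\begin{equation}\label{SCALE}
\eps=\alpha^{1/3},\qquad X=\varphi(z)/\eps,\qquad Y=\delta(z)/\eps^2 ,
\end{equation}
so that $t=-\eps/Y$ in \eqref{STEP}. Taylor expansion along the step gives
\begin{equation}\label{TAYLOR}
\varphi(z^+)=\varphi+t\nu+O(|t|^2),\qquad
\delta(z^+)=\delta+t\varphi+\tfrac12t^2\omega+O(|t|^3).
\end{equation}
Let $\nu_*$ and $\omega_*$ be the values at a cusp. If the next step size is $\theta\alpha$, the leading terms of \eqref{TAYLOR} define the map
\begin{equation}\label{PHI}
\Phi(X,Y)=\left(\frac1\lambda\Big(X-\frac{\nu_*}{Y}\Big),\
\frac1{\lambda^2}\Big(Y-\frac XY+\frac{\omega_*}{2Y^2}\Big)\right).
\end{equation}
We set $\theta_*=(4^{1/3}-1)^3\approx0.203$ and
\begin{equation}\label{PPM}
p_-=\frac{(1-\lambda)(3+3\lambda+\lambda^2)}{\lambda},\quad
p_+=\frac{(1+\lambda)(3-\lambda^2)}{2\lambda},\quad
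\gamma(p)=\frac{2}{1-\lambda}\Big(1-\frac{1-\lambda^2}{p}\Big).
\end{equation}

\begin{lemma}\label{LFIX}
Let $\theta_*<\theta<1$. Then $p_-<p_+$, and $\gamma(p)>1$ for $p\in(p_-,p_+)$. Assume that the cusp has modulus $\gamma(p)$ for such a $p$. Let $Y_*$ be any of the three solutions of
\begin{equation}\label{FIX}
Y_*^3=\frac{\nu_*}{(1-\lambda)p},\qquad\text{and put}\quad X_*=pY_*^2 .
\end{equation}
Then $(X_*,Y_*)$ is a fixed point of $\Phi$, at which the spectral radius of $D\Phi$ is less than one.
\end{lemma}

\begin{proof}
Since $p>p_->3(1-\lambda^2)/\lambda$, we have $\gamma(p)>4/3$. From \eqref{PPM} and \eqref{FIX},
\begin{equation}\label{REL}
\frac{\nu_*}{Y_*^3}=(1-\lambda)p,\qquad \frac{\omega_*}{2Y_*^3}=p-1+\lambda^2 .
\end{equation}
Substitution into \eqref{PHI} shows that the point is fixed. In the coordinates $(X/X_*,Y/Y_*)$, the derivative is the real matrix
\[
M=\begin{pmatrix}1/\lambda&(1-\lambda)/\lambda\\ -p/\lambda^2&(3-2\lambda^2-p)/\lambda^2\end{pmatrix}.
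\]
It satisfies
\[
\det M=\frac{3-2\lambda^2-p\lambda}{\lambda^3},\qquad
\chi:=1-\operatorname{tr}M+\det M=\frac{3(1-\lambda)(1-\lambda^2)}{\lambda^3}>0 .
\]
Both eigenvalues lie in the open unit disc if and only if $\det M<1$ and $1\pm\operatorname{tr}M+\det M>0$. Since $\chi>0$, this means $\chi/2-1<\det M<1$, which is the condition $p_-<p<p_+$. The interval is nonempty exactly when $\chi<4$, that is, when $(1+\lambda)^3>4$.
\end{proof}

In Lemmas \ref{LTRAP}--\ref{LERR} we fix $F_*\in\cP_d$, a cusp $z_*$ of $F_*$, and $\theta,p,X_*,Y_*$ as in Lemma \ref{LFIX}. We write $K_*$ for the value of $K$ at $(F_*,z_*)$. For $F\in\cP_d$ and $\alpha,\rho>0$ we define the open set
\[
T_\rho(F,\alpha)=\{z:\ \|z-z_*\|<\rho,\ |X-X_*|<\rho,\ |Y-Y_*|<\rho\},
\]
where $X$ and $Y$ are computed from $F$, $z$ and $\alpha$ by \eqref{SCALE}.

\begin{lemma}\label{LTRAP}
For every sufficiently small $\rho>0$ there is $\rho_0\in(0,\rho)$ with the following property. Assume that $\|F-F_*\|<\rho_0$, $0<\alpha_0<\rho_0$, $|\alpha_{k+1}/\alpha_k-\theta|<\rho_0$ for all $k$, and $z_0\in T_{\rho_0}(F,\alpha_0)$. Then the sequence \eqref{CNM} is well defined, $z_k\in T_\rho(F,\alpha_k)$ for all $k$, and $z_k$ converges to a point where $\det J=0$ and $F\ne0$.

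Moreover, there are $\rho_1,c_1>0$ such that $T_{\rho_0}(F,\alpha)$ has volume at least $c_1\alpha^2$ whenever $\|F-F_*\|<\rho_1$ and $0<\alpha<\rho_1$.
\end{lemma}

\begin{proof}
We take $\rho<|Y_*|/2$ so small that $F(z)\ne0$ whenever $\|F-F_*\|\le\rho$ and $\|z-z_*\|\le\rho$. Write $Z=(X,Y)$. By Lemma \ref{LFIX} there are a norm $|\cdot|_*$ on $\C^2$ and numbers $\kappa<1$ and $\sigma>0$ such that
\[
|\Phi(Z)-Z_*|_*\le\kappa\sigma\quad\text{on}\quad B=\{Z:|Z-Z_*|_*\le\sigma\}.
\]
We take $\sigma$ so small that $|X-X_*|<\rho$ and $|Y-Y_*|<\rho$ on $B$.

Assume that $\rho_0<\min\{\theta,1-\theta\}/2$. If $Z_k\in B$ and $\|z_k-z_*\|<\rho$, then $\delta(z_k)\neq0$, and \eqref{STEP} and \eqref{TAYLOR} give
\[
\|z_{k+1}-z_k\|\le C\eps_k,\qquad
|Z_{k+1}-\Phi(Z_k)|_*\le C(\eps_k+\|z_k-z_*\|+\rho_0),
\]
with $C$ independent of $k$ and $\rho_0$. The numbers $\eps_k$ decrease geometrically from $\eps_0<\rho_0^{1/3}$. So, if the two conditions hold up to the index $k$, then
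\[
\|z_{k+1}-z_*\|\le C'\rho_0^{1/3},\qquad |Z_{k+1}-Z_*|_*\le\kappa\sigma+C'\rho_0^{1/3}.
\]
For small $\rho_0$ we have $Z_0\in B$, and these bounds close the induction. The steps are summable, so $z_k$ converges. At the limit $F\neq0$, and $\delta=0$ because $\delta(z_k)=\eps_k^2Y_k$.

By Lemma \ref{LCUSP}(ii), we can complete $\varphi$ and $\delta$ by $N-2$ affine functions vanishing at $z_*$ to a local holomorphic chart. For $F$ near $F_*$, this chart has a uniformly bounded derivative, and it maps a subset of the ball $\|z-z_*\|<\rho_0$ onto a fixed polydisc around $0$. For small $\alpha$, the remaining conditions in $T_{\rho_0}(F,\alpha)$ confine $\varphi$ and $\delta$ to discs of radii $\rho_0\eps$ and $\rho_0\eps^2$ inside this polydisc. The volume is therefore at least $c_1\eps^6=c_1\alpha^2$.
\end{proof}

In the set $T_\rho$, the second-order term of $F$ has size $\eps^2$, whereas the predicted decrease has size $\eps^3$. The next lemma uses the three choices of $Y_*$ to make the second-order term decrease the residual.

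\begin{lemma}\label{LRES}
Assume that $q=\langle F_*''(z_*)[K_*,K_*],F_*(z_*)\rangle\ne0$. Then one of the solutions of \eqref{FIX} satisfies $\re(q/Y_*^2)<0$. For this solution and all sufficiently small $\rho$, we have $r(z,\alpha)\ge2$ whenever $\|F-F_*\|<\rho$, $0<\alpha<\rho$ and $z\in T_\rho(F,\alpha)$.
\end{lemma}

\begin{proof}
The three numbers $q/Y_*^2$ are nonzero, and their arguments differ by $2\pi/3$. Hence one of them has a negative real part. From \eqref{STEP},
\[
F(z^+)=(1-\alpha)F+\frac{\eps^2}{2Y^2}F''[K,K]+O(\eps^3),
\]
and so
\[
\|F(z^+)\|^2=\|F\|^2+\eps^2\re\frac{\langle F''[K,K],F\rangle}{Y^2}+O(\eps^3).
\]
For small $\rho$ this gives $\|F\|-\|F(z^+)\|\ge c_2\eps^2$ with a constant $c_2>0$. Thus $r\ge c_2/(\eps\|F\|)\ge2$.
\end{proof}

For the control (E) we must also examine all longer trial steps, including very long ones. We define the polynomial $H$, of degree at most $d-3$ in $t$, by
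\begin{equation}\label{DEFH}
J^a\big(F(z+tK)-F-tJK\big)=\tfrac12t^2J^aF''[K,K]+t^3H(F,z,t).
\end{equation}
At the cusp, the range of $J^a$ is spanned by $K_*$. So $H(F_*,z_*,t)=g(t)K_*$ with a scalar polynomial $g$, and $g(0)=(3\omega_*-2\nu_*)/6$ by \eqref{ID3}. We also put
\begin{equation}\label{DEFE}
e(p)=\frac{1+2\lambda}{6}\,p-(1-\lambda^2),\qquad I_\theta=\big(e(p_-),e(p_+)\big).
\end{equation}
Since $p_->3(1-\lambda^2)/\lambda$, we have $e(p_-)>0$.

\begin{lemma}\label{LERR}
Assume that $\theta\eta<e(p)<\eta$, that $g$ has degree $d-3$, and that $g$ has no zero on the ray $\{-s/Y_*:s\ge0\}$. Then, for all sufficiently small $\rho$,
\[
E(z,\alpha)<\eta<E(z,\mu\alpha)\quad\text{for all }\mu\ge1/\theta ,
\]
whenever $\|F-F_*\|<\rho$, $0<\alpha<\rho$ and $z\in T_\rho(F,\alpha)$.
\end{lemma}

\begin{proof}
The step size $\mu\alpha$ corresponds to $t=-\mu\eps/Y$. We divide \eqref{DEFH} by $\delta t$, and use \eqref{ID2} together with $\delta=O(\eps^2)$. This gives
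\begin{equation}\label{EFORM}
\|K\|\,E(z,\mu\alpha)=\Big\|\frac{\mu^2}{Y^3}H(F,z,t)-\frac{\mu}{2Y^2}\big(XK+O(\eps)\big)\Big\|,
\end{equation}
where the $O(\eps)$ term does not depend on $\mu$.

The norm $\|H(F,z,t)\|$ is bounded away from zero for $(F,z)$ near $(F_*,z_*)$ and $t$ in a thin closed sector around the ray. For large $|t|$ this follows from the nonzero leading coefficient, and for bounded $|t|$ it follows by compactness. For small $\rho$, all our values of $t$ lie in this sector. Hence $E(z,\mu\alpha)\ge c_3\mu^2-C\mu$ with $c_3>0$. This exceeds $\eta$ for all $\mu\ge\mu_0$, where $\mu_0$ does not depend on $\rho$.

For $1\le\mu\le\mu_0$, equations \eqref{EFORM} and \eqref{REL} show that, uniformly as $\rho\to0$,
\[
E(z,\mu\alpha)\to\Big|\frac{3\omega_*-2\nu_*}{6Y_*^3}\mu^2-\frac p2\mu\Big|
=e(p)\mu^2+\frac p2(\mu^2-\mu).
\]
The limit equals $e(p)<\eta$ at $\mu=1$. For $\mu\ge1/\theta$ it is at least $e(p)/\theta>\eta$.
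\end{proof}

It remains to find the cusps. A cusp with a given modulus is described by three equations, and this is why we need three degrees of freedom.

\begin{lemma}\label{LGEN}
Let $\gamma>1$. Every $F$ in a nonempty Zariski open subset of $\cF$ has a cusp with modulus $\gamma$ at which $J^aF^{(d)}[K,\dots,K]\ne0$.
\end{lemma}

\begin{proof}
Let $S\subset\cF\times\C^N$ be the constructible set defined by
\[
\delta=\varphi=\omega-\gamma\nu=0,\qquad \nu\ne0,\qquad J^aF^{(d)}[K,\dots,K]\ne0 .
\]
It suffices to find one point of $S$ at which the three equations have independent differentials in $z$. Indeed, by the implicit function theorem, the projection of $S$ to $\cF$ then has an interior point. This projection is constructible by Chevalley's theorem \cite{Mumford}, so it contains a nonempty Zariski open set.

Let $A=(6\gamma-4)/(3\gamma-3)>0$ and
\[
f(x)=x_1+\frac A4x_1^4+(1+x_3)x_1^2x_2+\frac12\sum_{i\ge2}x_i^2 .
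\]
If $d\ge4$, we add the term $x_1^{d+1}$. For (F1) we take $F=\nabla f$. On the $x_3$-axis we have $J=\operatorname{diag}(0,1,\dots,1)$, $J^a=e_1e_1^T$ and $K=e_1$. With $w=(1+x_3)^2$, we compute
\[
\delta(te_1+x_3e_3)=(3A-4w)t^2+O(t^3),\qquad J^aF'''[e_1,e_1,e_1]=6Ae_1 .
\]
Thus, on this axis, $\delta=\varphi=0$ and $\omega=6A-8w$, and \eqref{ID3} gives $\nu=6A-12w$. Consequently
\[
\nu(0)=\frac4{\gamma-1}\ne0,\qquad \omega-\gamma\nu=(12\gamma-8)(w-1).
\]
The first component of $F$ contains the monomial $x_1^d$, so $(F,0)\in S$. The differentials of $\delta$ and $\varphi$ are independent by Lemma \ref{LCUSP}(ii). Both vanish on $e_3$, while the differential of $\omega-\gamma\nu$ does not.

For (F2) we take the same $f$ on $\C^n$ and $c(x)=(x_{n-m+1},\dots,x_n)$. The KKT map is the direct sum of the previous example in $n-m$ variables and a linear map of determinant $(-1)^m$. On the $x_3$-axis this multiplies $K$, $\omega$ and $\nu$ by $(-1)^m$, and the argument is unchanged.
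\end{proof}

We can now prove the main result. We say that the method \emph{fails from $z_0$} if it generates an infinite sequence of accepted iterates with nonsingular Jacobians, which converges to a point where $\det J=0$ and $F\ne0$.

\begin{theorem}\label{MAIN}
Let $d\ge3$, let $\cF$ be the family (F1) or (F2), and let $\theta_*<\theta<1$ and $\eta\in I_\theta$. There is an open set $\mathcal G\subset\cF$, whose complement has measure zero, such that every $F\in\mathcal G$ has the following properties.
\begin{itemize}
\item[(i)] The Newton flow converges to a nonsingular root from almost every initial point.
\item[(ii)] There are $\bar\tau,c_0>0$ such that, for every initial time step $\Delta\tau_0\in(0,\bar\tau)$, the method with control (R) fails from every point of an open set of volume at least $c_0\Delta\tau_0^2$.
\item[(iii)] The method with control (E) fails from every point of a nonempty open set. This remains true if the steps must also satisfy an Armijo condition $r\ge\eta_a$ with $\eta_a\le1$.
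\end{itemize}
\end{theorem}

\begin{proof}
It suffices to find an open set of full measure for each part. For (i) this is Proposition \ref{PFLOW}.

\emph{Step 1: failure of (R) near a suitable cusp.} Here we use the lemmas with the factor $1/2$ and any $p\in(p_-,p_+)$. Suppose that $F_*$ has a cusp with modulus $\gamma(p)$ and $q\ne0$. We choose $Y_*$ and $\rho$ by Lemma \ref{LRES}, and $\rho_0$ by Lemma \ref{LTRAP}. Put $\Delta\tau_k=2^{-k}\Delta\tau_0$ and $\alpha_k=\Delta\tau_k/(1+\Delta\tau_k)$. Then
\[
\frac{\alpha_{k+1}}{\alpha_k}=\frac{1+\Delta\tau_k}{2+\Delta\tau_k},
\]
so Lemma \ref{LTRAP} applies when $\Delta\tau_0$ is small, $F$ is near $F_*$, and $z_0\in T_{\rho_0}(F,\alpha_0)$. By Lemma \ref{LRES}, the resulting sequence has $r(z_k,\alpha_k)\ge2$ for all $k$. With this ratio, (R) accepts the step and halves the time step. By induction, the sequence is the one generated by (R). Together with the volume bound of Lemma \ref{LTRAP}, this proves (ii) on a neighborhood of $F_*$.

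\emph{Step 2: failure of (E) near a suitable cusp.} Since $\eta\in I_\theta$, we can choose $p\in(p_-,p_+)$ with $\theta\eta<e(p)<\eta$. Suppose that $F_*$ has a cusp with modulus $\gamma(p)$ and $q\ne0$, and that the assumptions on $g$ in Lemma \ref{LERR} hold for all three values of $Y_*$. We choose $Y_*$ by Lemma \ref{LRES}, $\rho$ by Lemmas \ref{LRES} and \ref{LERR}, and $\rho_0$ by Lemma \ref{LTRAP}. Put $\alpha_k=\theta^{j+k}$ with $j$ large. For $F$ near $F_*$, let $z_0$ lie in the nonempty open set $T_{\rho_0}(F,\alpha_0)$.

By Lemmas \ref{LTRAP} and \ref{LERR}, at $z_k$ the control rejects $1,\theta,\dots,\theta^{j+k-1}$ and accepts $\alpha_k$. The accepted step has $r\ge2$, so an added Armijo condition changes nothing. This proves (iii) on a neighborhood of $F_*$.

\emph{Step 3: genericity.} Fix the parameters of Step 1 or of Step 2. Let $F$ lie in the Zariski open set of Lemma \ref{LGEN} for $\gamma=\gamma(p)$, and let $z_*$ be the cusp given there. We claim that $F_*=F-b$ satisfies the suppositions of that step for almost every $b\in\C^N$.

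We use the notation of Lemma \ref{LCUSP}(iii). Off the hyperplane $a=0$, the point $z_*$ is a cusp of $F_*$ with modulus $\gamma(p)$, and $g$ has degree $d-3$. Next,
\[
q=a^2\langle F''(z_*)[u,u],\,F(z_*)-b\rangle ,
\]
and this is nonzero off a second hyperplane by Lemma \ref{LCUSP}(ii). Finally, we have $g(t)=a^2g_0(at)$, where
\[
g_0(\zeta)=\zeta^{-3}\,\ell\big(F(z_*+\zeta u)-F(z_*)\big)
\]
is a polynomial that does not depend on $b$. It satisfies $g_0(0)\ne0$ because $\gamma\ne2/3$. On each of the three rays $t=-s/Y_*$, equation \eqref{FIX} gives
\[
(at)^3=-s^3(1-\lambda)p\,a/\nu_0 .
\]
Since $g_0$ has finitely many zeros, $g$ has no zero on these rays unless the argument of $a$ takes one of finitely many values. This excludes a null set of $b$, and the claim follows.

Let $\mathcal U$ be the interior of the set of systems in $\cF$ for which (ii), respectively (iii), holds. We have shown that $F-b\in\mathcal U$ for almost every pair $(F,b)$. By Fubini's theorem and translation invariance, the complement of $\mathcal U$ is null.
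\end{proof}

\begin{remark}\label{RPAR}
For $\theta=1/2$, formulas \eqref{PPM} and \eqref{DEFE} give $p_-=1.562\ldots$, $p_+=2.678\ldots$ and
\[
I_{1/2}=(0.303\ldots,\,0.784\ldots)\supset[1/3,3/4].
\]
As $\theta\to1$, we have $p_-\to0$ and $p_+\to2$, so the endpoints of $I_\theta$ tend to $0$ and $1$. Thus part (iii) holds for every tolerance $\eta\in(0,1)$, however small, once the backtracking factor is close enough to one.
\end{remark}

\begin{remark}
Theorem \ref{MAIN} does not contradict the convergence theorems cited in the introduction, since $\|J(z_k)^{-1}\|\to\infty$ on the failing sequences. It shows that their regularity assumption cannot be replaced by genericity of the system and of the initial point, although this replacement is valid for the flow.
\end{remark}

\section{Explicit Examples}

Both examples are built from the planar map
\begin{equation}\label{BLOCK}
\hat F(z_1,z_2)=\big(1+z_1^3+z_1z_2,\ \ b_2+z_2+\beta z_1^2\big),\qquad \beta=\frac{21}{22},
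\end{equation}
where $b_2$ is a constant. In this section, subscripts of $z$ denote coordinates. We have $\hat\delta=z_2+(3-2\beta)z_1^2$. At the origin $\hat K=e_1$, $\hat\varphi=0$ and $\hat\omega=24/11$, and \eqref{ID3} gives $\hat\nu=3/11$. So the origin is a cusp with modulus $8$. For $\theta=1/2$ we have $8=\gamma(p)$, with
\begin{equation}\label{NUM}
p=\frac{1-\lambda^2}{4\lambda-3}=2.11\ldots\in(p_-,p_+),\qquad
\hat Y_*^3=\frac{3}{11(1-\lambda)p}=0.624\ldots
\end{equation}

The first example removes the restriction on the initial time step. In particular, it covers the default value $\Delta\tau_0=10^{-2}$ of \cite{LXZ}.

\begin{theorem}\label{DEFAULT}
Let $\Delta\tau_0>0$ be arbitrary, and let
\[
F_*(z)=\Big(1+z_1^3+z_1z_2,\ \ 1+z_2+\frac{21}{22}z_1^2,\ \ z_3^2-2\Big).
\]
There are a neighborhood of $F_*$ in $\cP_3$ and a nonempty open set $U\subset\C^3$ such that, for every $F$ in the neighborhood, the method with control (R) fails from every point of $U$.
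\end{theorem}

\begin{proof}
For $F_*$ we have
\[
\delta=2z_3\hat\delta,\qquad K=\big(2z_3\hat K,\ (z_3^2-2)\hat\delta\big),\qquad
\varphi=4z_3^2\hat\varphi+2(z_3^2-2)\hat\delta^2 .
\]
Hence $z_*=(0,0,6/5)$ is a cusp with modulus $8$, with $\nu_*=(12/5)^3\hat\nu$ and $q=2\beta(12/5)^2>0$. We let $\hat Y_*$ be a non-real solution of \eqref{NUM}, and put $\hat X_*=p\hat Y_*^2$. Then $Y_*=\frac{12}5\hat Y_*$ and $X_*=(\frac{12}5)^2\hat X_*$ satisfy \eqref{FIX}, and $\re(q/Y_*^2)<0$. We take $\rho$ and $\rho_0$ as in Step 1 of the proof of Theorem \ref{MAIN}.

Let $\alpha_i$ be the step size that belongs to the time step $2^{-i}\Delta\tau_0$, and let $j$ be large. We choose the first two coordinates of the initial point near $0$ with
\[
\hat\varphi=\hat X_*\alpha_j^{1/3},\qquad \hat\delta=\hat Y_*\alpha_j^{2/3},
\]
which is possible by Lemma \ref{LCUSP}(ii). We choose $z_3$ as the smaller positive solution of
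\[
z_3+\alpha_j\frac{2-z_3^2}{2z_3}=\frac65 .
\]
As $j\to\infty$, this initial point tends to $0$, and its squared residual tends to $6$.

The Newton step decouples between $(z_1,z_2)$ and $z_3$. For $i<j$ we have $\alpha_i/\alpha_j\ge\alpha_{j-1}/\alpha_j\to2$, so the trial point for $\alpha_i$ has third coordinate at least $2.2$. Its squared residual then exceeds $8$. Thus the first $j$ trials are rejected, and each of them halves the time step.

The trial point $z^+$ for $\alpha_j$ tends to $z_*$, where the squared residual is less than $3$. Its ratio $r$ tends to infinity, so it is accepted and the time step is halved again. By \eqref{TAYLOR} and Lemma \ref{LFIX}, applied to $\hat F$, the scaled variables of $\hat F$ at $(z^+,\alpha_{j+1})$ tend to $(\hat X_*,\hat Y_*)$. Hence $z^+\in T_{\rho_0}(F_*,\alpha_{j+1})$ for large $j$.

We fix such a $j$. The events above are finitely many strict inequalities, so they persist under small changes of $F$ and of the initial point. From $z^+$ on, Step 1 of the proof of Theorem \ref{MAIN} applies.
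\end{proof}

The Armijo rule does not follow the sequences of Lemma \ref{LRES}, because there it would accept a longer step. In the second example $q$ vanishes along the whole curve of cusps, and the third-order terms decide the test.

\begin{theorem}\label{ARMIJO}
Let $F=(F_1,F_2,F_3)$ on $\C^3$ be given by
\[
F_1=1+z_1^3+z_1z_2,\qquad F_2=z_2+\frac{21}{22}z_1^2,\qquad
F_3=2+z_3-F_1-\frac25\Big(z_1^3+\frac{11}7z_1z_2\Big).
\]
This system has exactly three roots, all nonsingular, and the Newton flow converges to one of them from almost every point. For every $\eta_a\in[0,1/2]$, the method with control (A) fails from every point of a nonempty open set.
\end{theorem}

\begin{proof}
The equation $F(z)=w$ reduces to the cubic $\frac1{22}z_1^3+w_2z_1+1=w_1$, after which $z_2$ and $z_3$ are polynomials in $z_1$ and $w$. So $F$ is an unramified covering of degree three off the discriminant of this cubic, which does not contain $w=0$. The statement on the flow follows as in Proposition \ref{PFLOW}.

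The functions $\delta,\varphi,\nu,\omega$ of $F$ are those of \eqref{BLOCK} with $b_2=0$. We use the cusp $z_*=0$ and the positive solution $Y_*$ of \eqref{NUM}. Let $0<\alpha<\rho$ and $z\in T_\rho(F,\alpha)$. Since $(\varphi,\delta)$ is a chart of the $(z_1,z_2)$-plane at $0$, we have $z_1=O(\eps)$. The formula for $\delta$ then gives $z_2=O(\eps^2)$, and hence $F_2=O(\eps^2)$.

Let $s$ be the trial step with step size $\mu\alpha$, where $\mu\ge1$. Below, $o(1)$ refers to $\rho\to0$, and all estimates are uniform in $\mu$. From \eqref{STEP} and the second Newton equation,
\[
s_1=-\mu\eps\big(1/Y_*+o(1)\big),\qquad s_2=-2\beta z_1s_1-\mu\alpha F_2 .
\]
We write $F(z+s)=(1-\mu\alpha)F+R$. Since $2\beta\cdot\frac{11}7=3$, we get
\begin{gather*}
R_1=3z_1s_1^2+s_1^3+s_1s_2=O(\mu^3\alpha),\qquad R_2=\beta s_1^2=O(\mu^2\eps^2),\\
R_1+R_3=-\frac25\Big(3z_1s_1^2+s_1^3+\frac{11}7s_1s_2\Big)=-\frac25s_1^3+O(\mu^2\eps^6).
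\end{gather*}
Both $F_1$ and $F_3$ equal $1+o(1)$, and $F_2=O(\eps^2)$. Therefore
\[
\frac{\re\langle R,F\rangle}{\mu\alpha\|F\|^2}=\mu^2\big(h+o(1)\big),\qquad h=\frac1{5Y_*^3}=0.32\ldots
\]
The Cauchy--Schwarz inequality gives
\[
\|F(z+s)\|\ge(1-\mu\alpha)\|F\|+\frac{\re\langle R,F\rangle}{\|F\|}.
\]
For $\mu=1$, the two sides differ by $O(\|R\|^2)=O(\eps^4)$. Hence, for small $\rho$,
\[
r(z,\alpha)=1-h+o(1)>\frac12,\qquad
r(z,\mu\alpha)\le1-\mu^2\big(h+o(1)\big)<0\quad\text{for all }\mu\ge2 .
\]
Now we apply Lemma \ref{LTRAP} with $\alpha_k=2^{-j-k}$ and $j$ large. At the $k$th iterate, (A) rejects every step size larger than $\alpha_k$ and accepts $\alpha_k$. So the method fails from every point of the nonempty open set $T_{\rho_0}(F,2^{-j})$.
\end{proof}

\section{Conclusions}

The almost-everywhere convergence of the Newton flow does not pass to its adaptive discretizations. For residual trust-region time stepping with a small initial time step, and for error control with the parameters of Theorem \ref{MAIN}, open sets of failure exist on almost every system of the families (F1) and (F2). For Armijo step halving they exist on an explicit system. In each case the residual decreases at every accepted step, while the step sizes decay geometrically and the iterates converge to a singular point. The sets that we construct are small, and we do not claim that failure is frequent in practice.

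The mechanism depends on the fact that iteration \eqref{CNM} starts a new trajectory of the flow at every step. Its errors can therefore steer the residual to a critical value. A method that corrects its iterates back to the initial homotopy segment cannot fail in this way from a set of positive measure, since almost every such segment avoids the nonzero critical values.

Our results do not decide whether the Armijo rule converges almost everywhere on generic systems. They also leave open generic quadratic systems, generic systems in two variables, and generic underdetermined systems with the Moore--Penrose step of \cite{LXZ}.

\begin{thebibliography}{99}

\bibitem{AO} U. Ascher and M.~R. Osborne, A note on solving nonlinear equations and the natural criterion function, J. Optim. Theory Appl. 55 (1987), 147--152.

\bibitem{AGH} M.~A. Aves, D.~F. Griffiths and D.~J. Higham, Does error control suppress spuriosity?, SIAM J. Numer. Anal. 34 (1997), 756--778.

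\bibitem{BKS} H.~G. Bock, E. Kostina and J.~P. Schl\"oder, On the role of natural level functions to achieve global convergence for damped Newton methods, in: System Modelling and Optimization, Kluwer, 2000, 51--74.

\bibitem{Branin} F.~H. Branin, Widely convergent method for finding multiple solutions of simultaneous nonlinear equations, IBM J. Res. Develop. 16 (1972), 504--522.

\bibitem{BMN} R.~H. Byrd, M. Marazzi and J. Nocedal, On the convergence of Newton iterations to non-stationary points, Math. Program. 99 (2004), 127--148.

\bibitem{Deuflhard} P. Deuflhard, Newton Methods for Nonlinear Problems: Affine Invariance and Adaptive Algorithms, Springer, 2004.

\bibitem{GSS} T. Grabbel, N. Srkalovic and D. Schleicher, The Ehrlich--Aberth root finder is not generally convergent, arXiv:2611.02143.

\bibitem{HS} M.~W. Hirsch and S. Smale, On algorithms for solving $f(x)=0$, Comm. Pure Appl. Math. 32 (1979), 281--312.

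\bibitem{LXL} X.-L. Luo, H. Xiao and J.-H. Lv, Continuation Newton methods with the residual trust-region time-stepping scheme for nonlinear equations, arXiv:2006.02634.

\bibitem{LXZ} X.-L. Luo, H. Xiao and S. Zhang, The regularization continuation method for optimization problems with nonlinear equality constraints, arXiv:2303.14692.

\bibitem{McMullen} C. McMullen, Families of rational maps and iterative root-finding algorithms, Ann. of Math. 125 (1987), 467--493.

\bibitem{Morin} B. Morin, Formes canoniques des singularit\'es d'une application diff\'erentiable, C. R. Acad. Sci. Paris 260 (1965), 5662--5665.

\bibitem{Mumford} D. Mumford, Algebraic Geometry I: Complex Projective Varieties, Springer, 1976.

\bibitem{PT} B. Polyak and A. Tremba, Solving underdetermined nonlinear equations by Newton-like method, arXiv:1703.07810.

\bibitem{Potschka} A. Potschka, Backward step control for global Newton-type methods, SIAM J. Numer. Anal. 54 (2016), 361--387.

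\bibitem{Powell} M.~J.~D. Powell, A hybrid method for nonlinear equations, in: Numerical Methods for Nonlinear Algebraic Equations, Gordon and Breach, 1970, 87--114.

\bibitem{RSS} B. Reinke, D. Schleicher and M. Stoll, The Weierstrass--Durand--Kerner root finder is not generally convergent, Math. Comp. 92 (2023), 839--866.

\bibitem{SS} M. Shub and S. Smale, On the existence of generally convergent algorithms, J. Complexity 2 (1986), 2--11.

\bibitem{Smale} S. Smale, A convergent process of price adjustment and global Newton methods, J. Math. Econom. 3 (1976), 107--120.

\bibitem{Whitney} H. Whitney, On singularities of mappings of Euclidean spaces I: Mappings of the plane into the plane, Ann. of Math. 62 (1955), 374--410.

\end{thebibliography}

\end{document}
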